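# A Threshold for Explosion in Probabilities with Gaps and Gluts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belnap-Dunn logic is meant to confine the effects of a contradiction and to spare agents intractable consistency checks. We determine when these advantages survive Bayesian updating of non-standard probabilities. Suppose that literals are independent under the prior, each with probability at least $c$, and that each literal shares a piece of evidence with at most $\Delta$ others. For every $\Delta\ge3$ there is a sharp threshold
$$c_\Delta=\frac{(\Delta-2)^\Delta}{(\Delta-2)^\Delta+(\Delta-1)^{\Delta-1}}.$$
Above it, the effect of new information decays exponentially with distance, and posteriors can be approximated in polynomial time, whatever formulas make up the evidence. Below it, a single contradiction can shift beliefs by a fixed amount at any distance, and approximation is intractable unless NP = RP. For sufficiently large $\Delta$, the same threshold governs independent four-valued atoms, where $c$ is the prior probability of a glut. The proofs extend Weitz's theorem on independent sets to arbitrary hereditary constraints on the cliques of a graph.

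## 1 Introduction

An agent who collects information from many sources should expect some of it to conflict. Belnap-Dunn logic (BD; Belnap 1977) offers her two things. A contradiction about one matter does not settle unrelated matters. And she can use her information without first solving the NP-hard problem of whether it is consistent.

Klein, Majer and Rafiee Rad (2021), henceforth KMR, start from these two motivations when they equip BD with probabilities. Building on Dunn (2010) and Mares (1997), they give a complete axiomatization and several rules for updating. They reject the assumption that all propositions are independent, so that learning about one proposition can bear on others. This raises a question. Once evidence has created dependencies, does a contradiction still stay confined, and can a bounded agent still compute her beliefs?

We answer this for independent priors and evidence of bounded degree. The paper has three goals. The first is to state the exact threshold at which both guarantees fail (Section 4). The second is to prove both guarantees above the threshold for independent literals and every degree $\Delta\ge3$ (Sections 5, 6 and 7.1). The third is to do the same for independent four-valued atoms and large $\Delta$ (Section 7.2). There, only the probability of a glut matters, and not how the remaining mass is divided.

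The threshold comes from the hard-core model, that is, from random independent sets in a graph. Weitz (2006) proved correlation decay and gave an algorithm for activities below
$$\lambda_\Delta=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta .$$
Hardness above this value is due to Sly (2010), Sly and Sun (2014) and Galanis, Štefankovič and Vigoda (2016). Our negative results follow quickly from the work of Sly and Sun.

The new part is the positive one: *no hereditary constraints on cliques have a lower threshold than the hard-core constraint*. We prove this for two values and all $\Delta\ge 3$, and for four values and large $\Delta$. The best earlier bound in terms of $\Delta$ alone that we know of for this class is $1/(\Delta-2)$, from disagreement percolation (van den Berg and Maes 1994). It is smaller than $\lambda_\Delta$ by a factor greater than $e$.

For hypergraphs, Bencs and Buys (2023), extending Liu and Lu (2015), reach $\lambda_\Delta$ when each vertex lies in at most $\Delta$ hyperedges. That hypothesis is incomparable with ours. A vertex with $\Delta$ neighbours may lie in exponentially many hyperedges, and BD formulas produce such cases. Helmuth, Pappik and Perkins (2025) obtain zero-free discs for multi-body interactions in the continuum.

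## 2 Logical Preliminaries

Formulas are built from finitely many atoms using $\neg,\wedge,\vee$. As in the canonical models of KMR, a **state** is any set of literals. To evaluate a formula $\varphi$, push its negations down to the atoms and read the result as a monotone Boolean function of the literals. We write $[\varphi]$ for the set of states that support $\varphi$. This set is closed upwards and contains the state consisting of all literals.

An atom is a **glut** in a state if both its literals are present, and a **gap** if neither is. A probability measure $\mu$ on states induces the non-standard probability $p(\varphi)=\mu([\varphi])$. By KMR's completeness theorem, all non-standard probabilities arise in this way.

**Positive Bayesian updating** on $\varphi$ conditions $\mu$ on $[\varphi]$. Of KMR's other Bayes and Jeffrey updates on $\varphi$ we need just one property. Each multiplies $\mu$ by a function that depends only on whether the state supports $\varphi$ and whether it supports $\neg\varphi$.

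## 3 Priors and Evidence

**Definition 1.** Under a **literal prior**, the literals belong to the state independently. Under an **atomic prior**, the atoms receive their four values independently, each with its own distribution. The **units** are the literals in the first case and the atoms in the second. A literal is **saturated** if it is present, and an atom if it is a glut. The **saturation** of the prior is the least probability that a unit is saturated.

Let $V(\varphi)$ be the set of units occurring in the negation normal form of $\varphi$.

**Definition 2.** **Evidence** is a finite set $\Gamma$ of formulas. Its graph joins two units if they both lie in $V(\varphi)$ for some $\varphi\in\Gamma$. The **degree** of $\Gamma$ is the maximum degree of this graph, and distances refer to this graph. We write $p_\Gamma$ for the result of positive Bayesian updating on all members of $\Gamma$.

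The evidence may be classically inconsistent. The posterior exists whenever the saturation is positive.

## 4 A Threshold Result

Put $c_\Delta=1/(1+\lambda_\Delta)$. Thus $c_3=1/5$, $c_4=16/43$, $c_5=243/499$ and $c_6\approx0.567$.

**Theorem 1.** *Let $\Delta\ge3$, and consider literal priors and evidence of degree at most $\Delta$.*

*i) Let $c>c_\Delta$. The following hold for priors of saturation at least $c$, with constants depending only on $c$ and $\Delta$.*

- *Locality. There are $C$ and $\gamma<1$ such that any Bayes or Jeffrey update of $p_\Gamma$ on $\varphi$ changes the probability of $\psi$ by at most $C|V(\psi)|\gamma^R$. Here $R$ is the distance between $V(\psi)$ and $V(\varphi\wedge\neg\varphi)$.*
- *Tractability. For rational priors, in time polynomial in the input and $1/\varepsilon$, one can sample from the posterior within total variation distance $\varepsilon$. One can also deterministically approximate, within a factor $e^{\pm\varepsilon}$, the prior probability of $\bigwedge\Gamma$, and $p_\Gamma(\psi)$ for $\psi$ with a bounded number of units.*

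*ii) Let $0<c<c_\Delta$ be rational, and let each unit be saturated with prior probability $c$. There is $\delta>0$ for which the following hold, with $\psi$ a formula saying that a single unit is saturated.*

- *Explosion. For every $R$ there are $\Gamma$, $\psi$ and an atom $A$, with $V(A\wedge\neg A)$ at distance at least $R$ from $V(\psi)$, such that positive updating on $A\wedge\neg A$ changes $p_\Gamma(\psi)$ by at least $\delta$.*
- *Intractability. Unless NP = RP, no randomized polynomial-time algorithm approximates $p_\Gamma(\psi)$ within additive error $\delta$.*

**Theorem 2.** *There is an absolute constant $\Delta_0$ such that part i) also holds for atomic priors when $\Delta\ge\Delta_0$. Part ii) holds for atomic priors for every $\Delta\ge3$, however the mass $1-c$ is divided among the other three values.*

Explosion is meant quantitatively here: distance from a contradiction gives no protection against it. As an example, the uniform prior over all states guarantees locality for literal degree up to five, but not for degree six.

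*Proof of part ii) of both theorems.* Given a graph $H$ of maximum degree at most $\Delta$, take an atom $A_v$ for each vertex. Let $\psi_v$ be $A_v$ for literal priors and $A_v\wedge\neg A_v$ for atomic priors. Let $\Gamma$ consist of the formulas $\psi_u\vee\psi_v$ for the edges $uv$. Under the posterior, the vertices with $\psi_v$ unsupported form an independent set $I$, chosen with probability $\lambda^{|I|}/Z_H$. Here $\lambda=(1-c)/c>\lambda_\Delta$.

We use two results of Sly and Sun (2014) for such $\lambda$.

(a) There is $m>0$ and a sequence of bipartite graphs, of maximum degree at most $\Delta$ and order $n\to\infty$, with the following properties. Each graph has an automorphism exchanging its sides. If $M$ is the difference between the numbers of vertices of $I$ on the two sides, then $|M|/n\to m$ in probability (their Theorem 5 and Section 4).

(b) Unless NP = RP, for some $\eta>0$ no randomized polynomial-time algorithm approximates $Z_H$ within a factor $e^{\eta n}$ on $\Delta$-regular graphs (their Theorem 1 and its strengthening stated in their introduction).

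In (a), $\mathbb EM=0$, so $\operatorname{Var}M\ge m^2n^2/2$ for large $n$. Only $O(n)$ pairs of vertices are at distance below $R$. Hence some pair $u,v$ at distance at least $R$ satisfies $|\operatorname{Cov}(1_{u\notin I},1_{v\notin I})|\ge m^2/4$. Updating on $A_u\wedge\neg A_u$ conditions $I$ on $u\notin I$, and so changes $p_\Gamma(\psi_v)$ by at least $m^2/4$.

Next, $p_\Gamma(\psi_v)=Z_{H-v}/Z_H\ge c$. Deleting vertices one at a time, additive $\delta$-approximations would give $Z_H$ within a factor $e^{O(\delta n/c)}$. For small $\delta$ this contradicts (b). ∎

The next three sections prove part i).

## 5 Hereditary Systems

Write $d=\Delta-1$, and fix $\lambda<\lambda_\Delta$.

**Definition 3.** A **hereditary system** has a graph of maximum degree at most $\Delta$, whose vertices are called sites. Each site $u$ has the value $0$ and at most three other values $s$. These have activities $\lambda_u(s)>0$ with sum $\lambda_u\le\lambda$.

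A **pattern** assigns non-zero values to a non-empty clique. The system forbids some family of patterns. A configuration $\sigma$ containing no forbidden pattern has probability proportional to $\prod_{\sigma_u\ne0}\lambda_u(\sigma_u)$. The system is **binary** if each site has at most one non-zero value.

**Fact 1.** *For a prior of saturation at least $c$, the posterior is a hereditary system with $\lambda=(1-c)/c$. For literal priors it is binary.*

*Proof.* Take the units as sites and let $0$ mean saturated. The activity of $s$ is its prior probability divided by that of $0$. For each assignment to $V(\varphi)$ that fails to support some $\varphi\in\Gamma$, forbid its non-zero part. Since $[\varphi]$ is closed upwards, this excludes exactly the states that fail to support the evidence. ∎

We work in two regimes. In the **binary regime**, systems are binary and $d\ge2$ is arbitrary. In the **general regime**, $d$ is large and we increase $\lambda$ if necessary so that $\lambda\ge e/d$. Put $K=\lambda d$. In the general regime $K=e+o(1)$, where $o(1)$ always refers to $d\to\infty$ and is uniform in everything else.

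To **pin** $u$ to a value of positive probability, delete $u$ and all patterns giving it another value, and remove $u$ from the remaining patterns. The resulting hereditary system describes the conditional distribution.

A **query** consists of a system, a set $U$ of at most $d$ sites, each of degree at most $d$, and a family $\mathcal D$ of patterns within $U$. Its value $G$ is the probability that no pattern of $\mathcal D$ occurs.

The distribution of a site $u$ of degree $n\le d$ is
$$p_0=\frac1{1+\sum_s\lambda_u(s)g_s},\qquad p_s=\lambda_u(s)g_s\,p_0. \tag{1}$$
If the singleton $(u,s)$ is forbidden, then $g_s=0$. Otherwise $g_s$ is the value of a query on the $n$ neighbours of $u$, in the system with $u$ pinned to $0$. Its patterns are the forbidden patterns containing $(u,s)$, with $u$ removed.

We evaluate a query as follows, breaking ties by a fixed order of the sites. If $U$ is empty, then $G=1$.

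- **Exclusion.** If $\mathcal D$ has singletons, choose a site $u$ carrying one. Let $M$ be the set of values $s$ with $\{(u,s)\}\in\mathcal D$. Then $G=(1-p(M))\tilde G$, where $\tilde G$ belongs to the query with these values, and all patterns using them, deleted. If only $0$ remains at $u$, pin it.
- **Branching.** Otherwise choose $u\in U$ as follows. In the binary regime, maximize the number $D$ of its neighbours in $U$. In the general regime, maximize their total activity $z$. Then $G=\sum_ip_iG_i$, where $G_i$ belongs to the query with $u$ pinned to $i$, both in the system and in $\mathcal D$. Branches with $p_i=0$ are omitted.

The steps taken do not depend on the numerical values of the non-zero $g_s$ in (1). We treat these as independent **inputs** in $(0,1]$, and from now on $G$ denotes the resulting function of the inputs. Throughout, $L=-\ln G$ and $L_i=-\ln G_i$. Define
$$F(n,L)=n(1-e^{-L/n}),\qquad F(0,L)=0,\qquad \Phi(n,L)=\sqrt{nF(n,L)}.$$

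**Proposition 1.** *In either regime there is $\gamma<1$ with the following property. Let the inputs depend differentiably on a parameter. Suppose each input $g$, coming from a query on $n$ sites, satisfies $|\dot g|/g\le\Phi(n,-\ln g)$. Then $|\dot G|/G\le\gamma\,\Phi(|U|,L)$.*

We prove this in Section 7. Computation trees of this general kind go back to Weitz (2006) and Gamarnik and Katz (2012).

*Proof of part i), given Proposition 1.* Unfold the recursion to depth $k$. Give each query at the bottom an arbitrary value in $[e^{-K},1]$, or the value $1$ if it has no sites. By (5) below, all computed values and all true values lie in this interval.

Given two assignments at the bottom, move each $\sqrt{-\ln g}$ linearly from one to the other. With $L=-\ln g$ and $n\ge1$, this gives
$$|\dot g|/g\le2\sqrt{KL}\le C_0\Phi(n,L)$$
for a constant $C_0$. Proposition 1 is homogeneous in the derivatives. Applying it $k$ times gives $|\dot G|/G\le C_0d\gamma^k$ at the top. So every query is computed within a factor $\exp(O(\gamma^k))$.

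The same accuracy holds for the marginals in (1). For a site of degree $d+1$, apply the evaluation procedure once to its $d+1$ neighbours. This expresses each $g_s$ as a sum of products of boundedly many positive factors, all known to that accuracy. Thus all marginals are obtained with relative error $O(\gamma^k)$, by inspecting only sites within distance $k+O(1)$ and the patterns containing them.

For locality, pin the set $Y=V(\varphi\wedge\neg\varphi)$ in two different ways. The two systems differ only next to $Y$. For a site at distance at least $R$ from $Y$, their computations therefore agree to depth $R-O(1)$. This remains true after further identical pinnings. Coupling the sites of $V(\psi)$ one at a time shows that the two probabilities of $\psi$ differ by at most $C|V(\psi)|\gamma^R$. Both $p_\Gamma$ and its update are mixtures of these conditional distributions, which proves locality.

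For tractability, each formula has at most $\Delta+1$ units, so the patterns can be listed in polynomial time. The recursion has bounded fan-out. Depth $O(\log(N/\varepsilon))$, for $N$ units, thus takes polynomial time and gives rationals of polynomial length.

Pinning sites successively gives the sampler. It also gives the probability of any partial configuration, and hence $p_\Gamma(\psi)$. Finally, the prior probability of $\bigwedge\Gamma$ is the prior probability of the all-zero configuration divided by its posterior probability. ∎

## 6 Auxiliary Inequalities

The functions $F$ and $\Phi$ are concave and homogeneous of degree one, hence superadditive. They are non-decreasing in both arguments, and $F(n,L)\le L$. We also need two further concavity properties.

- The map $v\mapsto\sqrt{F(n,v^2)}$ is concave. Its squared derivative is $s/(e^s(e^s-1))$ with $s=v^2/n$, which decreases.
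- The map $g\mapsto g\Phi(n,-\ln g)$ is concave. It is the geometric mean of $g$ and $n^2(g-g^{1+1/n})$.

The threshold enters through the next estimate. It underlies the potential used for the hard-core model by Li, Lu and Yin (2013) and Sinclair et al. (2017).

**Lemma 1.** *Let $\gamma_0^2=(1+1/\lambda_\Delta)/(1+1/\lambda)<1$. For $0<g\le1$,*
$$\Phi(d,-\ln g)^2\le\gamma_0^2\left(1+\frac1{\lambda g}\right).$$

*Proof.* Put $y=g^{1/d}$. The left side is $d^2(1-y)$, the tangent at $y=1-1/d$ to the convex function $1+1/(\lambda_\Delta y^d)$. Moreover, $(g+1/\lambda_\Delta)/(g+1/\lambda)\le\gamma_0^2$. ∎

The next lemma says that $G_0$ can be small only if $U$ spans many edges. Define
$$\zeta(z)=1-\frac{\ln(1+z)}z=\int_0^1\frac{zv}{1+zv}\,dv,\qquad \Lambda(\rho)=\frac{3.695\rho}{1+1.563\rho}.$$
For $z\ge0$ we have $\ln(1+z)\ge3z(2+z)/(6+6z+z^2)$. Indeed, the difference has derivative $z^4/((1+z)(6+6z+z^2)^2)$. It follows that $\zeta(z)\le z/(2+1.15z)$ for $z\le3$, and so
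$$e\zeta(e\rho)\le\Lambda(\rho)\le1.442\qquad(0\le\rho\le1). \tag{2}$$

**Lemma 2.** *Consider a branching step, with arbitrary inputs.*

*i) In the binary regime put $\rho=D/d$. Then $L_0\le\Lambda(\rho)$ and $L_1\le\Lambda(\rho)+4/3$.*

*ii) In the general regime put $\rho=z/K$. Then $L,L_0\le\Lambda(\rho)+o(1)$, and $L_s\le\Lambda(\rho)+4/3+o(1)$ for $s\neq0$.*

*Proof.* We start with a standard occupancy bound (compare Cutler and Radcliffe 2014). Take a hard-core model with activities $z_j$ whose sum over each closed neighbourhood is at most $\xi$. The occupation probabilities satisfy $P_j\ge z_j(1-\sum_{i=j\text{ or }i\sim j}P_i)$. Summing over $j$ gives
$$\mathbb E|I|\ge\frac{\sum_jz_j}{1+\xi}. \tag{3}$$

*i)* Every $p_1$ is at most $\lambda/(1+\lambda)$. By induction along the evaluation, $G$ is at least the probability of avoiding $\mathcal D$ when sites are independently non-zero with probability $\lambda/(1+\lambda)$.

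Put $a=\ln(1+\lambda)$. Take $k$ such independent sites, spanning a graph of maximum degree at most $D$ with independence polynomial $Z$. By (3), $Z'(t)/Z(t)\ge k/(1+(D+1)t)$. Their probability of forming an independent set is $Z(\lambda)/(1+\lambda)^k$. Its negative logarithm is thus at most
$$k\int_0^\lambda\frac{Dt\,dt}{(1+t)(1+(D+1)t)}\le k\int_0^a\frac{Dv\,dv}{1+Dv}=ka\zeta(Da),$$
where we substituted $v=\ln(1+t)\ge t/(1+t)$.

Patterns lie on cliques, so an independent set can contain only singleton patterns. Branch $0$ has none. Branch $1$ has singletons on at most $D$ sites, and requiring these sites to be $0$ costs $a$ each. Therefore
$$L_0\le(d-1)a\zeta(Da),\qquad L_1\le(d-1)a\zeta(Da)+\ln(1+Da). \tag{4}$$

We claim that $a\le e/\sqrt{d(d-1)}$. Let $v=1/(d-1)\le1$. The inequality $\ln(1+t)\le t/\sqrt{1+t}$ gives
$$\lambda_\Delta=v(1+v)^{1+1/v}\le\bar\lambda:=v\,e^{1+v/2}.$$
Also $1+\bar\lambda\ge e^v(1+v)$, since this is equivalent to $2\sinh(v/2)/v+e^{v/2}\le e$. The left side of the latter increases with $v$ and is below $2.7$ at $v=1$. Hence
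$$a^2\le\frac{\bar\lambda^2}{1+\bar\lambda}\le\frac{e^2v^2}{1+v},$$
as claimed.

Put $b=\sqrt{d/(d-1)}$. Then $(d-1)a\le e/b$ and $Da\le be\rho$. Since $\zeta(bt)\le b\zeta(t)$, the first bound in (4) is at most $e\zeta(e\rho)$. Finally, $Da\le e$ and $\ln(1+e)<4/3$. Now apply (2).

*ii)* Let $Z_{\mathcal D}\ge1$ be the sum of the products of activities over all configurations of $U$ avoiding $\mathcal D$. Let $\lambda(U)=\sum_{j\in U}\lambda_j$. In either regime, every query satisfies
$$G\ge e^{-\lambda(U)}Z_{\mathcal D}\ge e^{-K}. \tag{5}$$
We prove this by induction. Exclusion leaves $Z_{\mathcal D}$ unchanged, and $1-p(M)\ge e^{-\lambda_u(M)}$. For branching, write the corresponding sums in the branches as $Z_0$ and $Z_s=(1-\delta_s)Z_0$, with $0\le\delta_s\le1$. Put $m=\sum_s\lambda_u(s)\delta_s$. Then
$$\sum_ip_iZ_i\ge\frac{Z_0}{1+m}\ge Z_0e^{-m},\qquad Z_{\mathcal D}=Z_0(1+\lambda_u-m)\le Z_0e^{\lambda_u-m}.$$
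This proves (5).

Now put $\xi=z+\lambda\le K$, and let $m_1$ be the total activity of the singleton patterns. Count only configurations with independent support that use none of these singletons. Scaling all activities from $0$ to their actual values and integrating (3) gives
$$\ln Z_{\mathcal D}\ge(\lambda(U)-m_1)\frac{\ln(1+\xi)}{\xi} .$$
Thus $L\le K\zeta(\xi)+m_1\ln(1+\xi)/\xi$. The same bound applies to each branch. Before branching and in branch $0$ we have $m_1=0$. In the other branches $m_1\le\xi$. Since $\xi=e\rho+o(1)$, the claim follows from (2). ∎

The last lemma is a two-point inequality, used in an induction reminiscent of Bobkov (1997). For distinct $x,y\ge0$ put $t=x-y$ and $r=e^t$, and define
$$\Theta(r)=r\ln r-r+1,\qquad f=\frac{\Theta(r)}{(r-1)^2},\qquad \kappa=\frac{r(\sqrt x-\sqrt y)^2}{(r-1)^2}.$$

**Lemma 3.** *Let $0\le\rho\le1$ and $\nu=1/(1+\rho)$.*

*i) If $0\le\eta\le0.01$, $x\le\Lambda(\rho)+\eta$ and $y\le\Lambda(\rho)+4/3+\eta$, then $f+\kappa\ge\nu+0.04-\eta/3$.*

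*ii) If $y<x\le\Lambda(\rho)$, then $f+\kappa\ge\nu+\nu(\sqrt x-\sqrt y)^2/4$.*

*Proof.* With $B=\sqrt x+\sqrt y$,
$$f=\frac12-\frac{\sinh t-t}{2(\cosh t-1)},\qquad \kappa=\frac{t^2}{2(\cosh t-1)B^2}.$$
Multiplying by $\cosh s-1$ and comparing power series gives, for $s>0$,
$$\frac s3-\frac{s^3}{90}\le\frac{\sinh s-s}{\cosh s-1}\le\frac s3,\qquad \frac{s^2}{2(\cosh s-1)}\ge1-\frac{s^2}{12}.$$
Since $t/6+t^2/(12B^2)=x/3-B^2/12$, we obtain
$$f+\kappa\ge\frac12+\frac1{B^2}+\frac{B^2}{12}-\frac x3-\frac{(y-x)_+^3}{180}. \tag{6}$$
Writing $\bar\nu=1-\nu$, we also have
$$\frac{\Lambda(\rho)}3-\bar\nu\le\frac{\bar\nu(0.232-0.563\bar\nu)}{1+0.563\bar\nu}\le0.024. \tag{7}$$
The middle term is negative when $\rho\ge3/4$.

*i)* We have $1/B^2+B^2/12\ge1/\sqrt3>0.5773$. The function $x/3+(y-x)_+^3/180$ is non-decreasing in both variables on $[0,3]^2$. It is therefore at most $(\Lambda(\rho)+\eta)/3+0.0132$. Now use (6) and (7).

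*ii)* Put $B_0=12^{1/4}$, $u=(2\sqrt x-B_0)_+$ and $v=(B_0-B)_+$. Then
$$\frac1{B^2}+\frac{B^2}{12}=\frac1{\sqrt3}+\frac{(B^2-B_0^2)^2}{12B^2}\ge\frac1{\sqrt3}+\frac{v^2}3.$$
Moreover $0<\sqrt x-\sqrt y=2\sqrt x-B\le u+v$. By Cauchy–Schwarz,
$$\frac{\nu(u+v)^2}4\le\frac{u^2}{1+4\rho}+\frac{v^2}3.$$
By (6), it suffices to show that $(x/3-\bar\nu)+u^2/(1+4\rho)\le0.077$. The following upper bounds use (7) and the monotonicity of $\Lambda$.

| $\rho$ | $x$ | $u$ | $u^2/(1+4\rho)$ | $x/3-\bar\nu$ |
|---|---|---|---|---|
| $[0,1/3]$ | 0.810 | 0 | 0 | 0.024 |
| $[1/3,2/3]$ | 1.207 | 0.337 | 0.049 | 0.024 |
| $[2/3,3/4]$ | 1.276 | 0.399 | 0.044 | 0.024 |
| $[3/4,1]$ | 1.442 | 0.541 | 0.074 | 0 |

In each row the last two entries sum to less than $0.077$. ∎

## 7 Contraction

We now prove Proposition 1. The idea is as follows. Branching can cost more than exclusion, but only when $U$ spans many edges. Pinning $u$ then lowers the degrees of many other sites of $U$, and this pays for the excess.

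At a branching step, define the distribution $Q_i=p_iG_i/G$, and put
$$h=L-\left(\mathbb E_Q\sqrt{L_i}\right)^2=h_1+h_2,\qquad h_1=\mathbb E_Q\ln\frac{G_i}G\ge0,\qquad h_2=\operatorname{Var}_Q\sqrt{L_i}. \tag{8}$$

### 7.1 The binary regime

Put $m=|U|$ and $T=\sum_{j\in U}\deg(j)/d\le m$. We show by induction on $m$ that
$$|\dot G|/G\le\gamma_0\sqrt{T\,F(m,L)}. \tag{9}$$
This implies the proposition.

Let $u$ be the site treated next, and put $w=\deg(u)/d\le1$ and $p=p_1$. If $p=0$, the claim is immediate from the induction hypothesis. Otherwise its input satisfies $(\dot g/g)^2\le w\,\Phi(d,-\ln g)^2$. Since $p\le\lambda g/(1+\lambda g)$ and $\dot p=p(1-p)\dot g/g$, Lemma 1 gives
$$|\dot p|\le\gamma_0(1-p)\sqrt{wp}. \tag{10}$$

*Exclusion.* With $\ell=-\ln(1-p)$, inequality (10) reads $|\dot\ell|\le\gamma_0\sqrt{wF(1,\ell)}$. The step lowers $T$ by at least $w$, $m$ by one and $L$ by $\ell$. So (9) follows from Cauchy–Schwarz and the superadditivity of $F$.

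*Branching.* Both branches have the same value $T'=T-w-\rho$ in place of $T$, where $\rho=D/d$. Put
$$X=p(1-p)^2(G_1-G_0)^2/G^2.$$
By (10), the induction hypothesis and the concavity of $\sqrt{F(m-1,v^2)}$ in $v$,
$$|\dot G|/G\le\gamma_0\sqrt{wX}+\gamma_0\sqrt{T'F(m-1,L-h)}.$$
We claim that, with $\nu=1/(1+\rho)$,
$$1-e^{-h}\ge\nu X. \tag{11}$$
Since $w\le1$, this gives $wX\le(w+\rho)F(1,h)$. Then (9) follows as in the exclusion step.

It remains to prove (11), and we may assume $G_0\ne G_1$. Use the notation of Lemma 3 with $x=L_0$ and $y=L_1$. Thus $r=G_1/G_0$, and $t\le x<3/2$ by Lemma 2. Put $\pi=Q_1$ and $\bar r=1-p+pr$. Then
$$\pi=\frac{pr}{\bar r},\qquad X=p(1-\pi)^2(r-1)^2,\qquad h_1=\pi t-\ln\bar r,\qquad h_2=\frac{\kappa X}{1-p}.$$

Let $E(t)=e^{-t}-1+t=\Theta(r)/r$. Since $1/\bar r=1-\pi+\pi e^{-t}$,
$$1-e^{-h_1}=\bar r\,\bigl(\pi E(t)-E(\pi t)\bigr).$$
The function $E(\pi t)/\pi^2=t^2\int_0^1(1-v)e^{-\pi tv}dv$ is convex in $\pi$. Its value at $\pi=0$ is $t^2/2$. This is at most $2E(t)$, because $E(t)\ge t^2/2-t^3/6$ and $t<3/2$. Comparison with the chord gives $E(\pi t)\le\pi^2(2-\pi)E(t)$. Hence
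$$1-e^{-h_1}\ge\bar r\pi(1-\pi)^2E(t)=fX.$$

Using $e^{-h_2}\le1/(1+h_2)$, we get $1-e^{-h}\ge(fX+h_2)/(1+h_2)$. So (11) holds provided that
$$f+\kappa\,\frac{1-\nu X}{1-p}\ge\nu. \tag{12}$$
If $r<1$, then $X\le p$, and (12) follows from Lemmas 2 i) and 3 i). If $r>1$, the inequality $\bar r^2\ge4p(1-p)r$ gives
$$X\le\frac{(r-1)^2}{4r}<1,\qquad \kappa X\le\frac{(\sqrt x-\sqrt y)^2}4 .$$
Now (12) follows from Lemmas 2 i) and 3 ii). This proves Proposition 1 in the binary regime, and with it Theorem 1. ∎

### 7.2 The general regime

A site can now undergo several exclusions, and each incurs a relative loss of order $\lambda$. We absorb these losses using the margin $0.04$ in Lemma 3. Fix $\theta=10^{-4}$ and take $d$ sufficiently large.

We first record the derivative of an exclusion at a site $u$ of degree $n$. Put
$$P=p(M),\qquad \ell=-\ln(1-P),\qquad R_1=\sum_{s\in M}\lambda_u(s)g_s=\lambda_u(M)\bar g,$$
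and let $R_2$ be the corresponding sum over the other non-zero values. If $R_1=0$, the step contributes nothing. Otherwise $P\le\ell\le R_1$ and
$$\dot\ell=P\left(\frac{\dot R_1}{R_1}-\frac{\dot R_2}{1+R_2}\right).$$
By the concavity of $g\Phi(n,-\ln g)$ and the bound $g\sqrt{-\ln g}\le(2e)^{-1/2}$,
$$|\dot\ell|\le P\,\Phi(n,-\ln\bar g)+P\,(\lambda-\lambda_u(M))\sqrt{n/(2e)}. \tag{13}$$

**Lemma 4.** *Choose integers $d_j$ with $\max(\deg(j),|U|)\le d_j\le d$, and put $T=\sum_{j\in U}\lambda_jd_j/e$. Under the hypothesis of Proposition 1,*
$$|\dot G|\le(1+\lambda)G\sqrt{TL}.$$
*If $\mathcal D$ has no singletons, the factor $1+\lambda$ can be replaced by $1-\theta$.*

*Proof.* We use induction along the evaluation. For an exclusion, use $P\le\lambda_u(M)\bar g$ and $-\bar g\ln\bar g\le1/e$ in (13). This gives
$$|\dot\ell|\le(1+\lambda)\sqrt{\ell\,\lambda_u(M)d_u/e}.$$
The step lowers $T$ by $\lambda_u(M)d_u/e$, so Cauchy–Schwarz applies.

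For branching, lower $d_j$ by one at each neighbour of $u$ in $U$. Put $w=\lambda_ud_u/e\le K/e$ and $\rho=z/K$. The new value $T'$ satisfies
$$T-T'=w+z/e\ge(1+\rho)w.$$
Below, $\mathbb E$, Var and Cov refer to the distribution $(p_i)$.

Put $\eta_0=0$ and $\eta_s=\dot g_s/g_s$. Then $\sum_i\dot p_iG_i=\operatorname{Cov}(\eta_i,G_i)$, and
$$\mathbb E\eta_i^2\le\sum_s\lambda_u(s)g_sd_u(-\ln g_s)\le w.$$
Write $b=G\sqrt L$ and $b_i=G_i\sqrt{L_i}$. Branch $0$ has no singletons, and $1+\lambda\le(1-\theta)(1+2\theta)$. The induction hypothesis therefore gives
$$|\dot G|\le\sqrt{w\operatorname{Var}G_i}+(1-\theta)\sqrt{T'}\,\beta,\qquad \beta=\mathbb Eb_i+2\theta\sum_{s\ne0}p_sb_s. \tag{14}$$

We bound the variance in terms of $J=G^2h=b^2-(\mathbb Eb_i)^2$. With $r_i=G_i/G_0$, the two parts of (8) satisfy
$$G^2h_1=GG_0\bigl(\mathbb E\Theta(r_i)-\Theta(\mathbb Er_i)\bigr),\qquad G^2h_2\ge p_0G_0^2\sum_{s\ne0}p_sr_s\bigl(\sqrt{L_s}-\sqrt{L_0}\bigr)^2.$$
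Also $G\ge p_0G_0$ and $p_0\ge1-\lambda$, and
$$\Theta(\mathbb Er_i)\le(\mathbb Er_i-1)^2\le\lambda\sum_sp_s(r_s-1)^2.$$
Lemmas 2 ii) and 3 i), with $x=L_0$ and $y=L_s$, now yield
$$J\ge\left(\frac1{1+\rho}+0.04-o(1)\right)\sum_sp_s(G_s-G_0)^2.$$
The sum is at least $\operatorname{Var}G_i$. Thus, for large $d$,
$$w\operatorname{Var}G_i\le0.98\,(1-\theta)^2(T-T')(1-2\theta)J. \tag{15}$$

Next put $k_0=1$ and $k_s=2$ for $s\ne0$, so that $\beta=(1-2\theta)\mathbb Eb_i+2\theta\,\mathbb E[k_ib_i]$. By Cauchy–Schwarz and the concavity of $-G\ln G$,
$$(\mathbb E[k_ib_i])^2\le\mathbb E[k_i^2G_i]\,\mathbb E[G_iL_i]\le(G+3\lambda_u)GL.$$
Lemma 2 ii) gives $G\ge1/5$. By convexity of the square,
$$\beta^2+(1-2\theta)J\le(1+30\theta\lambda_u)b^2. \tag{16}$$

Combining (14), (15) and (16) by Cauchy–Schwarz gives
$$\dot G^2\le(1-\theta)^2\bigl(T-0.02(T-T')\bigr)(1+30\theta\lambda_u)b^2.$$
Finally, $|U|\le d_u$ implies $\lambda_uT\le Kw\le3(T-T')$. As $90\theta<0.02$, the right side is at most $(1-\theta)^2Tb^2$. ∎

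*Proof of Proposition 1 in the general regime.* Put $\gamma=\max(\gamma_0,(1-\theta)^{1/4})$. The evaluation starts with at most one exclusion at each site. After these, a query without singletons remains.

At a site $u$, put $\alpha_u=\lambda_u(M)/\lambda$, and let $\ell_u$ be the contribution of its exclusion to $L$. Both are zero if there is no exclusion at $u$. Put $a_u=\alpha_u+\theta(1-\alpha_u)$. Dropping the subscript, we claim that
$$|\dot\ell|\le\gamma\,\Phi(a,\ell). \tag{17}$$
Since $P\le\alpha\lambda\bar g/(1+\alpha\lambda\bar g)$, Lemma 1 and (13) give
$$|\dot\ell|\le\gamma\sqrt{\alpha P}\left(\sqrt{1+\lambda(1-\alpha)}+\lambda(1-\alpha)\right)\le\gamma\sqrt{\alpha P}\,e^{3\lambda(1-\alpha)/2}.$$
The function $\omega(t)=(1-e^{-t})/t=\int_0^1e^{-tv}dv$ satisfies $\omega(t+t')\ge e^{-t'}\omega(t)$ for $t'\ge0$. As $\ell/a\le\lambda$,
$$\Phi(a,\ell)^2=a\ell\,\omega(\ell/a)\ge aP\,e^{-\lambda(1-\alpha)}.$$
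Once $8\lambda\le\theta$, we have $\alpha e^{4\lambda(1-\alpha)}\le a$. This proves (17).

Let $L_*$ be the negative logarithm of the value of the remaining query, and put $m=\sum_{u\in U}(1-\alpha_u)$. The remaining activity in $U$ is at most $\lambda m$, so $L_*\le\lambda m$ by (5). Lemma 4 with all $d_j=d$ gives, for large $d$,
$$|\dot L_*|\le(1-\theta)\sqrt{KmL_*/e}\le\gamma e^{-\lambda}\sqrt{(1-\theta)mL_*}\le\gamma\,\Phi((1-\theta)m,L_*).$$
Now $\sum_ua_u+(1-\theta)m=|U|$ and $\sum_u\ell_u+L_*=L$. Adding the bounds and using the superadditivity of $\Phi$ proves the proposition. The required size of $d$ does not depend on $\lambda$, so Theorem 2 follows. ∎

## 8 Conclusions

In BD, a contradiction never entails a formula over other atoms. The probabilistic version of this guarantee has a price. For independent literals and evidence of degree at most $\Delta\ge3$, locality and efficient approximation are guaranteed above saturation $c_\Delta$. Below it locality can fail, and so does efficient approximation unless NP = RP. For large $\Delta$ the same is true of independent four-valued atoms. In both settings, formulas with just two units already attain the threshold.

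The price is high for densely connected evidence, since $1-c_\Delta\sim e/\Delta$. There is also a dual reading. KMR's negative Bayesian update conditions on the complement of $[\varphi]$, which is closed downwards. Fact 1 then applies with $0$ standing for an absent literal or a gap. So part i) of both theorems also holds for evidence acquired by negative updating, provided absent literals or gaps have prior probability bounded below by some $c>c_\Delta$. This covers agents whose information is sparse.

Three questions remain open. We have not computed $\Delta_0$, and we do not know whether Theorem 2 holds with $\Delta_0=3$. We have not treated the critical case $c=c_\Delta$. Finally, our locality bound allows Jeffrey updates as new information, but the background evidence must have been learned with certainty. Whether the threshold persists when that evidence itself consists of Jeffrey updates is left for future work.
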